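# SPECTRAL DECONFOUNDING IS ASYMPTOTICALLY LOSSLESS: THE OPTIMAL TRANSFORMATION AND THE EXACT THRESHOLD FOR CAUSAL FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral deconfounding rescales the singular values of the design and then applies a least-squares method as if there were no hidden confounder. Existing theory gives error rates for particular transformations, mostly under a few strong confounders. It leaves a basic question open: *does any spectral transformation actually remove the confounding, and could a procedure of another kind do better?* We answer it for the Gaussian factor model with isotropically oriented loadings and $p/n\to c$. The number of confounders is arbitrary, and they may be too weak to show in the spectrum. We prove that an explicit transformation turns the confounded noise into white Gaussian noise independent of the design, up to $o(n)$ in Kullback–Leibler divergence. We then determine the exact limit of causal feature selection. If $s\log p=o(n)$, the $s$ causal features can be recovered when their effects exceed $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{n\mathcal I_*}$, for an explicit constant $\mathcal I_*$. Below this level every procedure fails, and a data-driven spectral method attains it. Trim and lava can fall short of $\mathcal I_*$ by a factor approaching $p/n$, even with one confounder.

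## 1 INTRODUCTION

Hidden confounders correlate the regression noise with the covariates, so that features with no causal effect appear relevant. When each confounder is spread over many covariates, a common remedy is to shrink the large singular values of the design before running a sparse regression. Ćevid et al. (2020) proved estimation rates for this approach with their Trim transformation. Anonymous (2026) asked whether it can also select the causal features. They showed that, for a few confounders with strength proportional to $p$, Trim restores the irrepresentable condition and makes a Bregman path sign consistent.

These are sufficient conditions for one transformation. They do not say which transformation should be used, or whether least squares on transformed data wastes information. Nor do they say that the transformed problem is unconfounded. As Anonymous (2026) points out, the transformed noise still depends on the design, so guarantees for fixed designs have to be proved again one at a time. We therefore ask: *Is there a spectral transformation that reduces the confounded model to an unconfounded one, and is it optimal among all procedures?*

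We show that the answer is yes, and that the transformation is in general none of those in use. Our contributions are:

- **A whitening theorem.** For any number of confounders, we identify the transformation that makes the noise standard Gaussian and independent of the design up to $o(n)$ nats (Theorem 4.1). No sparsity is needed.
- **The exact selection threshold.** We prove a lower bound for all procedures (Theorem 4.3). We match it with a method that knows nothing about the confounders (Theorem 4.4).
- **The cost of existing transformations.** We compute the efficiency of each spectral filter and show that the loss of Trim and lava is unbounded (Proposition 4.5 and Corollary 5.1).

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf 1_i=\mathbf 1_{\{i\}}$. Functions act on symmetric matrices through their eigenvalues. $\mathrm{KL}$, $\mathrm{MI}$ and $\mathrm{Ent}$ denote Kullback–Leibler divergence, mutual information and differential entropy. $\mathbb C^+$ is the open upper half-plane. Constants $C$ do not depend on $n$.

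## 2 RELATED WORKS

**Spectral Deconfounding Methods.** Besides Trim, the standard transformations are factor adjustment (Fan et al., 2020), Puffer (Jia & Rohe, 2015) and lava (Chernozhukov et al., 2017). Guo et al. (2022) construct confidence intervals after Trim, and Wang & Shah (2025) treat nonlinear models. Nava et al. (2026) interpret lava as whitening in a linear mixed model, whose random effect is Gaussian and independent of the design. We derive the law of the noise from the confounding model itself and obtain a different filter. Isotropy assumptions were used to estimate confounding strength by Janzing & Schölkopf (2018) and Rendsburg et al. (2022), and for debiasing by Li & Sur (2023). To our knowledge, no earlier work finds the optimal transformation, or a sharp limit for all procedures, under weak or numerous confounders.

**High Dimensional Variable Selection.** Without confounding, the sharp boundary for exact recovery in the sequence model is due to Butucea et al. (2018). Ndaoud & Tsybakov (2020) study regression with independent covariates. Our algorithm uses iterative hard thresholding (Blumensath & Davies, 2009) with decreasing thresholds, as in Ndaoud (2020).

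**Random Matrix Methods.** The variance profile below is an eigenvector overlap formula of the type found by Ledoit & Péché (2011). Our main step is to show that nothing beyond this variance profile can be exploited. That step borrows the idea of deducing local equilibrium from bounded entropy production (Guo et al., 1988). It also uses the fast mixing of eigenvectors with nearby eigenvalues, which underlies Bourgade & Yau (2017).

## 3 PRELIMINARIES, BACKGROUND, AND MOTIVATION

**Formulation.** We observe $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ from

$$y=X\beta^*+r,\qquad r=U\phi+\sigma e,\qquad X=U\Psi^\top+E. \tag{1}$$

Here $U\in\mathbb R^{n\times q}$, $E$ and $e$ are independent with i.i.d. $N(0,1)$ entries, $\sigma>0$ is fixed, and $p/n\to c\in(0,\infty)$. The number $q=q_n$ is unrestricted. Let $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$ and $\beta^*_{\min}=\min_{j\in S}|\beta_j^*|$. After rotating $U$, we have $\Psi^\top\Psi=\operatorname{diag}(\theta_1,\dots,\theta_q)$. We call $\theta_k$ the *strength* of the $k$th confounder.

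**Assumption 3.1** (Isotropic confounding)**.** $\Psi=O\Psi_0$, where $\Psi_0$ is deterministic and $O$ is an unobserved Haar orthogonal matrix independent of $(U,E,e)$. For a constant $K$, $\|\Psi_0\|_F^2\le Kp$ and $\|\phi\|^2\le K$. The eigenvalue distribution of $\Psi_0\Psi_0^\top$ converges weakly to $H$, and $F_n=\sum_k\phi_k^2\delta_{\theta_k}$ converges vaguely on $[0,\infty)$ to $F$.

The first condition says that confounders favor no particular covariates. It holds for i.i.d. Gaussian loadings, as simulated by Anonymous (2026), after conditioning on $\Psi^\top\Psi$. The norm bounds say that the noise and the average covariate have bounded variance. Given these bounds, the two limits always exist along a subsequence. There is no lower bound on the strengths and no eigenvalue gap.

**Spectral Filters.** Put $W=XX^\top/n$. A spectral transformation multiplies $X$ and $y$ by $w(W)^{1/2}$. We call $w:[0,\infty)\to[0,\infty)$ a *filter* if it is continuous and $(1+x)w(x)$ is bounded. Trim is $w(x)=\min(1,x_0/x)$, and lava is $w(x)=1/(1+x/x_0)$.

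Define measures $\mu_n,\nu_n$ by

$$\int f\,d\mu_n=\frac1n\operatorname{tr}f(W),\qquad \int f\,d\nu_n=\frac1n r^\top f(W)r.$$

They have deterministic limits $\mu$ and $\nu$ (Lemma C.1). The Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu(x)$ solves

$$z=-\frac1m+c\int\frac{1+\theta}{1+(1+\theta)m}\,dH(\theta).$$

Let $\mathcal B=\{x>0:\operatorname{Im}m(x)>0\}$ be the bulk. The set $\mathcal B\cup\{0\}$ carries $\mu$, and on it $d\nu=v\,d\mu$, where

$$v(x)=\sigma^2+\int\frac{1}{1+\theta}\left(1+\frac{\theta}{|1+(1+\theta)m(x)|^2}\right)dF(\theta),\quad x\in\mathcal B, \tag{2}$$

and $v(0)=\sigma^2+\int(1+\theta)^{-1}dF$. Thus $v(x)$ is the noise variance along singular directions with eigenvalue near $x$. The measure $\nu$ may have further mass at outlying eigenvalues. Define

$$w_*=\frac1v\ \text{ on }\mathcal B\cup\{0\},\qquad w_*=0\ \text{ elsewhere},\qquad \mathcal I_*=\frac1c\int\frac{x}{v(x)}\,d\mu(x). \tag{3}$$

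Then $w_*=d\mu/d\nu$ and $0<\mathcal I_*\le(1+K)/\sigma^2$.

**Motivation.** Formula (2) suggests weighted least squares with weights $w_*$. Second moments cannot show that this is optimal. Among laws with a given covariance, the Gaussian has the least Fisher information, so a nonlinear procedure might exploit any departure from normality. The law of $r$ given $X$ is a mixture over the posterior of $O$, and it is in general not Gaussian. When $q$ is proportional to $n$, it involves a spherical integral of extensive rank. We will control this law without evaluating the integral.

## 4 METHODOLOGY

We first show that $w_*$ removes the confounding, and then derive the selection threshold.

### 4.1 Removing the Confounding via the Optimal Transformation

Let $\pi(r\mid X)$ be the conditional density of $r$, and let $\rho=-\nabla_r\log\pi(r\mid X)$. The likelihood of $\beta$ is $\pi(y-X\beta\mid X)$, so the exact score at $\beta^*$ is $X^\top\rho$. Least squares after the filter $w$ uses $X^\top w(W)r$ in its place.

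**Theorem 4.1** (Whitening)**.** *Under Assumption 3.1:*

1. *For every filter $w$,*
$$\lim_{n\to\infty}\frac1n\,\mathbb E\|\rho-w(W)r\|^2=\int(w-w_*)^2\,d\nu.$$
2. *There are deterministic, positive, bounded, continuous functions $w_n\to w_*$ in $L^2(\nu)$ such that*
$$\mathbb E\,\mathrm{KL}\Big(\operatorname{Law}\big(w_n(W)^{1/2}r\mid X\big)\,\Big\|\,N(0,I_n)\Big)=o(n).$$

Part 1 says that $\rho$ is asymptotically linear in $r$, and that $w_*$ is the only weight function that represents it. Part 2 permits a comparison with the *unconfounded* model

$$\widetilde y=\widetilde X\beta^*+z,\qquad \widetilde X=w_n(W)^{1/2}X,\quad \widetilde y=w_n(W)^{1/2}y,\quad z\sim N(0,I_n)\text{ independent of }X. \tag{4}$$

**Corollary 4.2** (Transfer)**.** *Let $\beta^*$ have any law, possibly degenerate, independent of the other variables. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\beta^*,X,y)$ under (1) and (4), with the same law of $X$. Then the two posteriors of $\beta^*$ satisfy*
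$$\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P(\cdot\mid X,y)\,\|\,\mathbb Q(\cdot\mid X,y)\big)=o(n).$$
*Moreover, if $\mathbb Q(A_n)\le e^{-\delta n}$ for some $\delta>0$, then $\mathbb P(A_n)\to0$.*

The event $A_n$ can be the failure or the success of any estimator. So guarantees and impossibility results for (4) both carry over to (1), provided that they hold with exponentially high probability.

The proofs are in Appendix A, and the idea is as follows. Rotating $r$ among singular directions with nearly equal singular values is equivalent to changing $X$ slightly. The $np$ entries of $X$ carry only $O(n)$ nats about $r$, so de Bruijn's identity shows that $\pi(r\mid X)$ is insensitive to such changes. Hence $\rho$ is nearly parallel to $r$ within each narrow spectral window. Stein's identity then fixes the constant of proportionality.

### 4.2 The Exact Threshold for Feature Selection

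Set

$$\ell=\sqrt{2\log p}+\sqrt{2\log s},\qquad a_*=\frac{\ell}{\sqrt{n\mathcal I_*}}.$$

Exact recovery is decided by log-likelihood ratios of order $\log p$, which is too fine a scale for Corollary 4.2. Part 1 of Theorem 4.1 nevertheless suffices.

**Theorem 4.3** (No procedure succeeds below $a_*$)**.** *Let Assumption 3.1 hold and $s\le p/2$. Fix $\delta\in(0,1)$ and $\eta>0$, and put $a=(1-\delta)a_*$. Then*

$$\inf_{\widehat S}\ \sup_{|S|=s,\ \|\phi'-\phi\|\le\eta}\ \mathbb P_{\beta^*=a\mathbf 1_S,\ \phi'}\big(\widehat S\ne S\big)\to1.$$

*The infimum is over all procedures, including those that know $s,a,\sigma,\Psi_0$ and $\phi$.*

The proof is in Appendix B.1. The bound is local: it applies to each confounding model, provided the effects of the confounders are uncertain by some arbitrarily small $\eta$.

**An adaptive procedure.** For a filter $w$ and a level $\lambda>0$, put

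$$\gamma_w=\frac1p\operatorname{tr}\big(X^\top w(W)X\big),\qquad \lambda_k=\max\big\{\lambda,\ 2^{-k}\|X^\top w(W)y\|/\gamma_w\big\}.$$

Let $\mathsf T_\lambda$ set to zero the entries of absolute value at most $\lambda$. Starting from $\beta^0=0$, iterate

$$\beta^{k+1}=\mathsf T_{\lambda_{k+1}}\big(\beta^k+\gamma_w^{-1}X^\top w(W)(y-X\beta^k)\big). \tag{5}$$

Stop $\lceil\log n\rceil$ steps after $\lambda_k$ reaches $\lambda$, and call the output $\widehat\beta(w,\lambda)$.

For an integer $N$, let $\mathcal W_N$ be the set of piecewise linear filters that have knots in $N^{-1}\mathbb Z$, take values in $\{0,1/N,\dots,1\}$ at the knots, and vanish on $[N,\infty)$. This finite set does not depend on $n$. The procedure has three steps.

1. Compute the pilot $\check\beta=\widehat\beta\big((1+x)^{-1},N\sqrt{\log p/n}\big)$ and the residual $\check r=y-X\check\beta$.
2. Among $w\in\mathcal W_N$ with $\operatorname{tr}Ww(W)\ge n/N$, let $\widehat w$ maximize
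$$\widehat{\mathcal I}(w)=\frac{(\operatorname{tr}Ww(W))^2}{p\,\check r^\top Ww(W)^2\check r}.$$
3. Return $\widehat\beta=\widehat\beta(\widehat w,\widehat\lambda)$, where $\widehat\lambda=(1+\delta/2)\big(2\log p/(n\widehat{\mathcal I}(\widehat w))\big)^{1/2}$.

**Theorem 4.4** (Spectral deconfounding succeeds above $a_*$)**.** *Let Assumption 3.1 hold, let $s\log p=o(n)$, and fix $\delta\in(0,1)$. For every sufficiently large fixed $N$, uniformly over $\beta^*$ with $s$ nonzero entries and $\beta^*_{\min}\ge(1+\delta)a_*$,*

$$\mathbb P\big(\operatorname{sign}\widehat\beta=\operatorname{sign}\beta^*\big)\to1,\qquad \|\widehat\beta-\beta^*\|=O_p(\sqrt{s/n}).$$

The procedure uses no knowledge of $q,\Psi,\phi,\sigma$ or $s$. Its second step estimates the *efficiency* of a filter,

$$\mathcal I(w)=\frac{\big(\int xw\,d\mu\big)^2}{c\int xw^2\,d\nu},$$

taken to be zero when the numerator vanishes. Since $d\mu=w_*d\nu$, Cauchy–Schwarz gives $\mathcal I(w)\le\mathcal I_*$, with equality only if $w\propto w_*$ in $L^2(x\,d\nu)$. Compactly supported filters approximate $w_*$ in this space, so their efficiencies approach $\mathcal I_*$.

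**Proposition 4.5** (Threshold of a given filter)**.** *Let Assumption 3.1 hold, $s=o(n)$, $\mathcal I(w)>0$ and $\delta\in(0,1)$. Put $a_w=\ell/\sqrt{n\mathcal I(w)}$. If $\beta^*_{\min}\ge(1+\delta)a_w$, then $\widehat\beta(w,\lambda)$ is sign consistent for a suitable $\lambda$. If $\beta^*=a\mathbf 1_S$ with $a=(1-\delta)a_w$, then with probability tending to one, $S$ does not minimize $\|w(W)^{1/2}(y-aX\mathbf 1_{S'})\|$ over $|S'|=s$.*

Both results are proved in Appendix B.2.

## 5 EXAMPLES

**Pervasive confounders.** If $q$ is fixed and every $\theta_k\to\infty$, then $H=\delta_0$, $F=0$ and $\mathcal I_*=\sigma^{-2}$. The threshold is $\sigma\ell/\sqrt n$, exactly as without confounding. Trim is efficient here if and only if its level is at least the upper edge $(1+\sqrt c)^2$ of the bulk. This supports trimming only a few singular values, as Anonymous (2026) does.

**Confounders of finite strength.** In this case the optimal filter has a new form.

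**Corollary 5.1.** *Suppose $q=o(n)$. Then on the bulk,*

$$w_*(x)=\left(\sigma^2+\int\frac{\theta+c}{(1+\theta)(\theta+c)-\theta x}\,dF(\theta)\right)^{-1}. \tag{6}$$

*Moreover, for every $\varepsilon>0$ there is a model with one confounder in which $\mathcal I_*\ge(c-\varepsilon)\mathcal I(w)$ for every filter with $xw(x)$ nondecreasing. This includes Trim and lava at every tuning level.*

*Proof.* Here $H=\delta_0$, so $xm^2+(x+1-c)m+1=0$. On $\mathcal B$ this gives $|m|^2=1/x$ and $2\operatorname{Re}m=-(x+1-c)/x$. Hence $x|1+(1+\theta)m|^2=(1+\theta)(\theta+c)-\theta x$, and (2) becomes (6).

Now take $q=1$, $\phi=1$ and $\theta>\sqrt c$. We have $m(x_\theta)=-1/(1+\theta)$ at $x_\theta=(1+\theta)(1+c/\theta)$, which lies above the bulk. The residue of (12) at this point gives $\nu(\{x_\theta\})=(\theta^2-c)/(\theta(1+\theta))$. If $xw(x)$ is nondecreasing, then $\int xw\,d\mu\le x_\theta w(x_\theta)$, so

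$$\mathcal I(w)\le\frac{x_\theta}{c\,\nu(\{x_\theta\})}=\frac{(1+\theta)^2(\theta+c)}{c(\theta^2-c)}.$$

Since $\int x\,d\mu=c$, bounding $v$ by its value at the upper edge gives $\mathcal I_*\ge\big(\sigma^2+(\theta+c)/(\theta-\sqrt c)^2\big)^{-1}$. Take $\sigma=1/\theta$ and $\theta$ large. ∎

If $F((0,\infty))>0$, the filter (6) is strictly decreasing across the whole bulk. This remains true when all strengths are below $\sqrt c$, where finitely many confounders produce no outlying eigenvalue (Baik & Silverstein, 2006). Spectral deconfounding thus helps, and is optimal, even when there is no spike to remove.

**Many confounders.** If $q$ is proportional to $n$ or larger, the filter is given by (2) and (3). The theorems apply even for $q>n$, when the confounders span the whole sample space and cannot be projected out.

## 6 CONCLUSIONS AND DISCUSSIONS

Under isotropic confounding, one spectral transformation asymptotically reduces the confounded model to an ordinary Gaussian linear model. It can be learned from the data, and no procedure selects causal features at a lower signal level.

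The results assume Gaussian variables, isotropic loadings and $p\asymp n$. With non-Gaussian confounders, such as discrete batch labels, nonlinear methods may do better. The $o(n)$ bound in Theorem 4.1 is also weaker than equivalence in total variation, and we do not know its true order.

## A WHITENING BY THE OPTIMAL TRANSFORMATION

In Appendices A and C we allow $\phi$ to be random, because Appendix B.1 needs this. We require that $\phi$ be independent of $(U,E,e,O)$, that $\sup_n\mathbb E\|\phi\|^4<\infty$, and that $F_n\to F$ vaguely in probability.

For $t\in[1/2,1]$, let $X_t=U\Psi^\top+\sqrt t\,E$. A subscript $t$ marks objects built from $X_t$. The pair $(X_t,r)$ has a smooth positive density. Put

$$\rho_t=-\nabla_r\log\pi_t(r\mid X_t)=\sigma^{-1}\mathbb E[e\mid X_t,r],\qquad D_t=\nabla_X\log\pi_t(r\mid X_t),$$

$$J_n(t)=\frac1n\mathbb E\|\rho_t\|^2,\qquad \Lambda(t)=\int\frac{d\mu_t}{v_t},$$

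with $v_t$ as in Lemma C.1. By Jensen's inequality, $J_n(t)\le\sigma^{-2}$ and $\|\rho_t\|^2/n$ is uniformly integrable.

### A.1 Symmetry and the information budget

**Lemma A.1.**

1. *$J_n(1)\le J_n(t)$.*
2. *$\int_{1/2}^1\mathbb E\|D_t\|_F^2\,dt\le Cn$.*
3. *Let the columns of $L$ and $R$ be matching left and right singular vectors of $X_t$, with positive singular values in an interval of length $\Delta$. Then $r'=L^\top r$ and $\rho'=L^\top\rho_t$ satisfy*
$$\|r'\|^2\|\rho'\|^2\le\langle r',\rho'\rangle^2+2\Delta^2\|L^\top D_tR\|_F^2.$$
*If $L$ is an orthonormal basis of $\ker X_t^\top$, this holds without the last term.*

*Proof.* (1) We may realize $X_1$ as $X_t$ plus independent Gaussian noise. Then $\rho_1=\mathbb E[\rho_t\mid X_1,r]$.

(2) Let $f_t$ denote densities of $X_t$. By Bayes' rule, $D_t=\nabla\log f_t(X_t\mid r)-\nabla\log f_t(X_t)$. The second term is the conditional mean of the first given $X_t$. So $\mathbb E\|D_t\|_F^2$ is the difference of the two Fisher informations. Since $E$ is independent of $(U\Psi^\top,r)$, Lemma D.2 applies both conditionally on $r$ and unconditionally, and gives

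$$\int_{1/2}^1\mathbb E\|D_t\|_F^2\,dt=2\,\mathrm{MI}(r;X_{1/2})-2\,\mathrm{MI}(r;X_1)\le2\,\mathrm{MI}(r;U\phi)\le n\log\Big(1+\frac{\mathbb E\|\phi\|^2}{\sigma^2}\Big).$$

The last two steps are data processing and the capacity bound for a Gaussian channel.

(3) Drop the subscript $t$. The law of $(X,r)$ is invariant under $(X,r)\mapsto(Q_1XQ_2,Q_1r)$ for orthogonal $Q_1,Q_2$. Differentiating $\log\pi$ along these two families of rotations gives

$$r\rho^\top-\rho r^\top=XD^\top-DX^\top,\qquad X^\top D=D^\top X. \tag{7}$$

Let $\Sigma=L^\top XR$, which is diagonal, and let $A=L^\top DR$. The second identity gives $\Sigma A=A^\top\Sigma$. The first then gives

$$r'\rho'^\top-\rho'r'^\top=\Sigma A^\top-A\Sigma=\Sigma(A+A^\top)-(A+A^\top)\Sigma.$$

The right side has Frobenius norm at most $2\Delta\|A\|_F$. The left side has squared Frobenius norm $2\|r'\|^2\|\rho'\|^2-2\langle r',\rho'\rangle^2$. If $L^\top X=0$, the left side vanishes by (7). ∎

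### A.2 The Fisher information

**Lemma A.2.** $\limsup_nJ_n(1)\le\Lambda(1)$.

*Proof.* Fix $t$ and $\delta\in(0,1)$. Consider the windows $A_0=\{0\}$ and $A_k=((k-1)^2\delta^2,k^2\delta^2]$ for $1\le k\le\lceil\delta^{-5/4}\rceil$. Call $k$ *heavy* if $\mu_t(A_k)\ge\delta^{3/2}$. Since $\int x\,d\mu_t\le c(1+K)$, the complement of the heavy windows has $\mu_t$-mass at most $C\delta^{1/4}$.

Let $P_k$ be the spectral projection of $W_t$ for $A_k$. By Lemma D.1 and $\operatorname{tr}P_0=(n-p)_+$, we have $\operatorname{tr}P_k/n\to\mu_t(A_k)$.

*Outside the heavy windows.* Let $P=I_n-\sum_{k\text{ heavy}}P_k$. It is a function of $X_t$, and $e$ is independent of $X_t$. Hence

$$\frac1n\mathbb E\|P\rho_t\|^2\le\frac{\mathbb E\|Pe\|^2}{n\sigma^2}\le C\delta^{1/4}+o(1).$$

*On the heavy windows.* Lemmas C.3 and C.1 give

$$\frac1n\langle P_kr,\rho_t\rangle=\mu_t(A_k)+o_p(1),\qquad \frac1n\|P_kr\|^2\ge\int_{A_k}v_t\,d\mu_t-o_p(1).$$

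For $k\ge1$, the second bound is vague convergence on the interior of $A_k$. For $k=0$ it is the last claim of Lemma C.1. The integral is at least $\sigma^2\delta^{3/2}$. By Cauchy–Schwarz,

$$\sum_{k\text{ heavy}}\frac{\mu_t(A_k)^2}{\int_{A_k}v_t\,d\mu_t}\le\Lambda(t).$$

Apply Lemma A.1(3) to each heavy window with $\Delta=\delta\sqrt n$. The corresponding blocks of $D_t$ are mutually orthogonal. So with probability tending to one,

$$\frac1n\sum_{k\text{ heavy}}\|P_k\rho_t\|^2\le\Lambda(t)+\delta+\frac{4\delta^{1/2}}{\sigma^2n}\|D_t\|_F^2.$$

By uniform integrability, the exceptional event contributes $o(1)$ to $J_n(t)$. Therefore

$$\limsup_n\Big(J_n(t)-\frac{4\delta^{1/2}}{\sigma^2n}\mathbb E\|D_t\|_F^2\Big)\le\Lambda(t)+C\delta^{1/4},$$

with $C$ independent of $t$ and $\delta$.

*Averaging over $t$.* The expression in parentheses is at most $\sigma^{-2}$. Average it over $t\in[1-\varepsilon,1]$ and use the reverse Fatou lemma with parts 1 and 2 of Lemma A.1:

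$$\limsup_nJ_n(1)\le\frac1\varepsilon\int_{1-\varepsilon}^1\Lambda(t)\,dt+C\delta^{1/4}+\frac{C\delta^{1/2}}\varepsilon.$$

Let $\delta\to0$, and then let $\varepsilon\to0$ using Lemma C.2. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

*Part 1.* By Lemma C.3, Lemma C.1 and the uniform integrability of $\|r\|^2/n$,

$$\frac1n\mathbb E\|\rho-w(W)r\|^2=J_n(1)-2\int w\,d\mu+\int w^2d\nu+o(1)=J_n(1)-\Lambda(1)+\int(w-w_*)^2d\nu+o(1).$$

The left side is nonnegative and filters approximate $w_*$ in $L^2(\nu)$. Thus $\liminf J_n(1)\ge\Lambda(1)$. With Lemma A.2 this gives $J_n(1)\to\Lambda(1)$, which proves part 1.

*Part 2.* Replacing $\sigma^2$ by $\sigma^2+u$ replaces $v$ by $v+u$. So the normalized Fisher information in that model tends to $\int(v+u)^{-1}d\mu$. Let $z$ be an independent standard Gaussian vector. Lemma D.2 and bounded convergence give

$$\frac2n\big(\mathrm{Ent}(r+\sqrt u\,z\mid X)-\mathrm{Ent}(r\mid X)\big)\to\int\log\frac{v+u}{v}\,d\mu.$$

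The first entropy is at least $\frac n2(1+\log(2\pi u))$, and $\int v\,d\mu<\infty$. Letting $u\to\infty$ yields

$$\liminf_n\frac2n\mathrm{Ent}(r\mid X)\ge1+\int\log(2\pi v)\,d\mu.$$

Take $w=\widetilde w+\varepsilon$, with $\widetilde w$ a filter. The expected divergence in the theorem, with $w$ in place of $w_n$, equals

$$\mathcal K_n=-\mathrm{Ent}(r\mid X)+\tfrac n2\log2\pi-\tfrac12\mathbb E\log\det w(W)+\tfrac12\mathbb E\,r^\top w(W)r.$$

Hence

$$\limsup_n\frac{2\mathcal K_n}n\le-1-\int\log\big(v(\widetilde w+\varepsilon)\big)d\mu+\int\widetilde w\,d\nu+C\varepsilon.$$

Let $\widetilde w\to w_*$ in $L^2(\nu)$. Since $\mu\le\sigma^{-2}\nu$ and $\int w_*d\nu=1$, the right side tends to $C\varepsilon-\int\log(1+\varepsilon v)d\mu\le C\varepsilon$. A diagonal sequence with $\varepsilon\to0$ gives $w_n$. ∎

*Corollary 4.2.* Conditionally on $(\beta^*,X)$, the two laws of $y$ are images of the two laws in part 2 under the same invertible affine map. So $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(n)$. The chain rule gives the first claim. Data processing gives $\mathbb P(A_n)\log(1/\mathbb Q(A_n))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$, which is the second. ∎

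## B THE SELECTION THRESHOLD

Throughout, write $X=X_0O^\top$ with $X_0=U\Psi_0^\top+EO$. Then $O$ is independent of $(X_0,U,e)$, and $W=X_0X_0^\top/n$.

### B.1 Proof of Theorem 4.3

**Step I. A prior.** Fix $\varepsilon>0$. Draw $S$ uniformly among sets of size $s$, and put $\phi'=\phi+\Psi^\top\zeta$ with an independent $\zeta\sim N(0,\varepsilon I_p/p)$. Since $O^\top\zeta$ is independent of $O$, the vector $\phi'$ is independent of $(U,E,e,O)$. Its fourth moment is bounded, and $\mathbb P(\|\phi'-\phi\|>\eta)\le\varepsilon K/\eta^2$. As $\varepsilon$ is arbitrary, it suffices to show that the Bayes probability of success tends to zero.

By Chebyshev's inequality, $\sum_k\phi_k'^2\delta_{\theta_k}$ converges vaguely in probability to $F+\varepsilon\theta\,dH(\theta)$. So Theorem 4.1 applies to this model. By (2), its constant $\mathcal I'$ satisfies $0<\mathcal I'\le\mathcal I_*$. In the rest of this proof, $r,\pi,\rho,\nu,w_*$ and $\mathcal I(\cdot)$ refer to this model, and constants may depend on $\varepsilon$.

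By invariance, $\pi(r\mid X)$ depends on $X$ only through $W$. We write $\pi_W(r)$ and $\rho(r)$. The Bayes rule maximizes $\pi_W(y-aX\mathbf 1_{S'})$ over $S'$. So it suffices to find $i\in S$ and $j\notin S$ such that, with probability tending to one,

$$\log\pi_W\big(r+aX(\mathbf 1_i-\mathbf 1_j)\big)>\log\pi_W(r). \tag{8}$$

Note that $a^2n\asymp\log p$.

**Step II. A quadratic lower bound.** For $h\in\mathbb R^p$, the shift $(\zeta,e)\mapsto(\zeta+h,e+Eh/\sigma)$ fixes $X$ and adds $Xh$ to $r$. With $Z=p\zeta/\varepsilon+E^\top e/\sigma$, the Gaussian change of variables gives

$$\frac{\pi_W(r+Xh)}{\pi_W(r)}=\mathbb E\Big[\exp\Big(-\langle Z,h\rangle-\frac{p\|h\|^2}{2\varepsilon}-\frac{\|Eh\|^2}{2\sigma^2}\Big)\,\Big|\,X,r\Big].$$

Let $M(r)=\mathbb E[p/\varepsilon+\|E\|^2/\sigma^2\mid X,r]$, which by invariance is a function of $(W,r)$. By Jensen's inequality, the logarithm of the ratio is at least $-\langle\mathbb E[Z\mid X,r],h\rangle-M(r)\|h\|^2/2$. By continuity this holds almost surely for all $h$. Comparing gradients at $h=0$ shows that $\mathbb E[Z\mid X,r]=X^\top\rho(r)$. Replacing $h$ by $Oh$, we obtain

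$$\log\frac{\pi_W(r+X_0h)}{\pi_W(r)}\ge-\langle X_0^\top\rho(r),h\rangle-\tfrac12M(r)\|h\|^2\quad\text{for all }h. \tag{9}$$

Moreover, $\mathbb EM(r)=O(n)$ and $\mathbb E\|X_0^\top\rho(r)\|^2\le\mathbb E\|Z\|^2=O(n^2)$. Both $\|X_0^\top\rho(r)\|$ and the validity of (9) depend only on $(W,r)$.

**Step III. Choosing the swap.** Fix a compactly supported filter $w$ with $\sqrt{\mathcal I(w)}\ge(1-\delta/2)\sqrt{\mathcal I'}$. Let $u$ be the unit vector in the direction of $X_0^\top w(W)r$. Then $Ou$ is uniform on the sphere. Let $i$ minimize its coordinates over $S$, and let $j$ maximize them over $S^c$. The asymptotics of Gaussian maxima give

$$\alpha:=(Ou)_i-(Ou)_j=-(1+o_p(1))\,\ell/\sqrt p.$$

Condition on $(X_0,U,\phi',e,S,Ou)$. The part of $O^\top(\mathbf 1_i-\mathbf 1_j)$ orthogonal to $u$ is then uniform on the sphere of radius $\sqrt{2-\alpha^2}$ in $u^\perp$. Rescale it to an independent $\chi_{p-1}$ length, and add an independent $N(0,1)$ multiple of $u$. This gives $g\sim N(0,I_p)$, independent of $(X_0,U,\phi',e)$, with

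$$O^\top(\mathbf 1_i-\mathbf 1_j)=\sqrt{2/p}\,g+\alpha u+\Delta,\qquad\|\Delta\|=O_p(p^{-1/2}).$$

Fix a large $L$. Let $\Pi$ be the spectral projection of $X_0^\top X_0/n$ for $(L,\infty)$. Then $aX(\mathbf 1_i-\mathbf 1_j)=b+X_0h$, where

$$b=a\sqrt{2/p}\,X_0(I_p-\Pi)g,\qquad h=a\big(\sqrt{2/p}\,\Pi g+\alpha u+\Delta\big).$$

**Step IV. The cost of $b$.** Given $(X_0,U\phi',e)$, we have $b\sim N(0,\Gamma)$ with

$$\Gamma=\frac{2a^2n}p\,W\mathbb 1\{W\le L\},\qquad\|\Gamma\|\le\frac{CL\log p}n.$$

For $t\in[0,1]$, write $r+tb=U\phi'+\xi_t$. Given $(X_0,U\phi')$, the vector $\xi_t$ has law $N(0,\sigma^2I_n+t^2\Gamma)$. Let $\Upsilon_t$ be its density relative to $N(0,\sigma^2I_n)$. If $\gamma_k$ are the eigenvalues of $t^2\Gamma/\sigma^2$, the fourth moment of $\Upsilon_t$ under the latter law is

$$\prod_k(1+\gamma_k)^{-3/2}(1-3\gamma_k)^{-1/2}=\exp\Big(O\Big(\sum_k\gamma_k^2\Big)\Big)\to1$$

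uniformly. In particular, the total variation distance between the laws of $(W,r+b)$ and $(W,r)$ tends to zero.

Let $\widetilde w$ be any filter, and put $d(r)=\rho(r)-\widetilde w(W)r$. Then

$$\log\frac{\pi_W(r+b)}{\pi_W(r)}=-\langle\widetilde w(W)r,b\rangle-\tfrac12b^\top\widetilde w(W)b-\int_0^1\langle d(r+tb),b\rangle\,dt.$$

The first term is $O_p(\sqrt{\log p})$. The second is $-a^2nc^{-1}\int_0^Lx\widetilde w\,d\mu+o_p(\log p)$.

For the third term, condition on $(X_0,U\phi',\xi_t)$. This determines $d(r+tb)$. The vector $b$ is then Gaussian, with mean of norm at most $\|\Gamma\|\|\xi_t\|/\sigma^2$ and covariance at most $\Gamma$. Changing measure and applying Hölder's inequality,

$$\mathbb E|\langle d(r+tb),b\rangle|\le\mathbb E\Big[\Upsilon_t(\sigma e)\|d(r)\|\Big(\frac{\|\Gamma\|\|e\|}\sigma+\|\Gamma\|^{1/2}\Big)\Big]\le C_L\log p\,\Big(\frac{\mathbb E\|d(r)\|^2}n\Big)^{1/2}.$$

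By Theorem 4.1, the last factor tends to $\|\widetilde w-w_*\|_{L^2(\nu)}$. This is arbitrarily small for a suitable $\widetilde w$, and $c^{-1}\int_0^Lxw_*d\mu\le\mathcal I'$. Therefore

$$\log\frac{\pi_W(r+b)}{\pi_W(r)}\ge-a^2n\mathcal I'-o_p(\log p). \tag{10}$$

**Step V. The gain from $h$.** Apply (9) at $r'=r+b$. By the total variation bound, Step II and Lemma C.3,

$$M(r')=O_p(n),\quad\|X_0^\top\rho(r')\|=O_p(n),\quad\|\rho(r')\|=O_p(\sqrt n),\quad\frac1n\langle\rho(r'),Ww(W)r'\rangle\to_p\int xw\,d\mu.$$

The asymptotic tightness bound for $M(r')/n$ does not depend on $L$. Since $\|b\|=O_p(\sqrt{\log p})$, the last limit also holds with $Ww(W)r$ in place of $Ww(W)r'$.

Consider the three parts of $h$ in the linear term of (9). Given $X_0$, the vector $\Pi g$ is independent of $r'$, so it contributes $O_p(an/\sqrt p)=O_p(\sqrt{\log p})$. By Cauchy–Schwarz, $\Delta$ contributes the same order. The part $a\alpha u$ contributes

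$$-a\alpha\,\frac{n\langle\rho(r'),Ww(W)r\rangle}{\big(n\,r^\top Ww(W)^2r\big)^{1/2}}=a\ell\sqrt{n\mathcal I(w)}+o_p(\log p).$$

Also, $\|h\|^2\le Ca^2\big(\mu((L,\infty))+o_p(1)\big)$. Adding (10), the left side of (8) exceeds the right side by at least

$$a\ell\sqrt{n\mathcal I(w)}-a^2n\mathcal I'-Ca^2M(r')\mu((L,\infty))-o_p(\log p).$$

Since $a\sqrt{n\mathcal I'}\le(1-\delta)\ell$, the first two terms sum to at least $(\delta/2)a\ell\sqrt{n\mathcal I'}$, which is of order $\log p$. For $L$ large, the third term is less than half of this with probability arbitrarily close to one. The pair $(i,j)$ does not depend on $L$, so (8) follows. ∎

### B.2 Proofs of Theorem 4.4 and Proposition 4.5

Fix a filter $w$ with $\mathcal I(w)>0$, and let $s=o(n)$. Put

$$G=\gamma_w^{-1}X^\top w(W)X,\qquad\xi=\gamma_w^{-1}X^\top w(W)r,\qquad\varsigma=(n\mathcal I(w))^{-1/2}.$$

The oracle estimator $\beta^o$ is supported on $S$, with $\beta_S^o=\beta_S^*+G_{SS}^{-1}\xi_S$. Let $u^o=\beta^*+\xi+(I_p-G)(\beta^o-\beta^*)$, so that $u_S^o=\beta_S^o$.

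**Lemma B.1.** *We have $\omega_n:=\max_{|J|\le4s}\|G_{JJ}-I\|=o_p(1)$, $\|\beta^o-\beta^*\|=O_p(\sqrt{s/n})$, and*

$$\|u^o_{S^c}\|_\infty\le\varsigma\big(\sqrt{2\log p}+o_p(\ell)\big),\qquad\|\beta^o-\beta^*\|_\infty\le\varsigma\big(\sqrt{2\log s}+o_p(\ell)\big).$$

*Proof.* Write $(G,\xi)=(OG_0O^\top,O\xi_0)$, where $(G_0,\xi_0)$ is independent of $O$. We have $\operatorname{tr}G_0=p$. Lemma C.1 gives $\|G_0\|=O_p(1)$ and $\|\xi_0\|^2=(1+o_p(1))p\varsigma^2$.

For a fixed unit vector $x$, Lemma D.3 gives $\mathbb P(|x^\top Gx-1|>t\mid G_0)\le2\exp(-pt^2/(C\|G_0\|^2))$. A union bound over $1/4$-nets of the $4s$-sparse unit spheres gives $\omega_n=O_p\big(\sqrt{(s/p)\log(3p/s)}\big)=o_p(1)$.

The direction of $\xi$ is uniform, so $\xi$ is $(1+o_p(1))\varsigma$ times a standard Gaussian vector. This gives the $\ell_2$ bound. It also gives the two sup-norm bounds, provided $d=(I_p-G)(\beta^o-\beta^*)$ satisfies $\|d\|_\infty=o_p(\sqrt{\log p/n})$.

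The law of $d$ is invariant under separate rotations of the coordinates in $S$ and in $S^c$. For a rotation invariant vector in $\mathbb R^k$, the ratio of the sup norm to the Euclidean norm is $O_p(\sqrt{\log(2k)/k})$. Since $\|d_S\|\le\omega_n\|\beta^o-\beta^*\|=o_p(\sqrt{s/n})$ and $\|d_{S^c}\|=O_p(\sqrt{s/n})$, the claim follows. ∎

**Lemma B.2.** *Fix $\kappa\in(0,1/2)$. With probability tending to one, the following holds for all $\lambda$ with $(1-2\kappa)\lambda\ge\varsigma\sqrt{2\log p}$. First, $\|\widehat\beta(w,\lambda)-\beta^o\|\le2\sqrt s\,\lambda$. Second, if $\beta^*_{\min}\ge(1+2\kappa)\lambda+\varsigma\sqrt{2\log s}$, then $\|\widehat\beta(w,\lambda)-\beta^o\|\le\lambda/n$ and $\operatorname{sign}\widehat\beta(w,\lambda)=\operatorname{sign}\beta^*$.*

*Proof.* By Lemma B.1, we may assume $4\omega_n<\kappa$ and $\|u^o_{S^c}\|_\infty\le(1-\kappa)\lambda$. Put $d^k=\beta^k-\beta^o$ and $\Delta=(I_p-G)d^k$. The vector thresholded in (5) is $u^o+\Delta$.

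We show by induction that $d^k$ has at most $s$ nonzero entries outside $S$, and that $\|d^k\|\le2\sqrt s\,\lambda_k$. For $k=0$ this holds because $\|\beta^o\|\le2\|G_{SS}\beta_S^o\|\le2\lambda_0$. If it holds at $k$, then for $|J|\le2s$,

$$\|\Delta_J\|\le\omega_n\|d^k\|<\kappa\sqrt s\,\lambda_{k+1}. \tag{11}$$

An index $j\notin S$ survives thresholding only if $|\Delta_j|\ge\kappa\lambda_{k+1}$, and then $|d_j^{k+1}|\le|\Delta_j|/\kappa$. By (11), there are fewer than $s$ such indices. For $j\in S$, we have $d_j^{k+1}=\Delta_j$ if $j$ survives, and $|d_j^{k+1}|\le|\Delta_j|+\lambda_{k+1}$ otherwise. Hence

$$\|d^{k+1}\|\le\omega_n\|d^k\|/\kappa+\sqrt s\,\lambda_{k+1}\le2\sqrt s\,\lambda_{k+1}.$$

This proves the first claim.

Under the condition on $\beta^*_{\min}$, we may also assume that $\beta^o$ has the signs of $\beta^*$ and that $\min_{j\in S}|\beta_j^o|\ge(1+\kappa)\lambda$. Once $\lambda_{k+1}=\lambda$, an index $j\in S$ is removed only if $|\Delta_j|\ge\kappa\lambda$, and then $|d_j^{k+1}|\le2|\Delta_j|/\kappa$. So $\|d^{k+1}\|\le(2\omega_n/\kappa)\|d^k\|$. Since $\omega_n=o_p(1)$, the last $\lceil\log n\rceil$ steps bring the error below $\lambda/n$. Nonzero entries of the output exceed $\lambda$ in absolute value, so the signs agree. ∎

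*Proof of Theorem 4.4.* For $N$ large, Lemmas B.1 and B.2 give $\|\check\beta-\beta^*\|=O_p(\sqrt{s\log p/n})=o_p(1)$. For each filter $w$,

$$\|W^{1/2}w(W)(\check r-r)\|\le\sqrt n\,\sup_x xw(x)\,\|\check\beta-\beta^*\|=o_p(\sqrt n).$$

Thus $\widehat{\mathcal I}(w)\to_p\mathcal I(w)$ whenever $\int xw\,d\mu>0$. With probability tending to one, the trace condition discards the other members of $\mathcal W_N$.

Take a compactly supported filter with maximum one and efficiency close to $\mathcal I_*$. Its piecewise linear approximations in $\mathcal W_N$ converge uniformly as $N\to\infty$, and they pass the trace condition for large $N$. So for any $\kappa>0$ and all large $N$, we have $\mathcal I(\widehat w)\ge(1-\kappa)\mathcal I_*$ with probability tending to one, and $\widehat{\mathcal I}(\widehat w)/\mathcal I(\widehat w)\to_p1$.

If $\kappa$ is small relative to $\delta$, then $\widehat\lambda$ satisfies both conditions of Lemma B.2 for $\widehat w$. Since $\mathcal W_N$ is finite, Lemmas B.1 and B.2 hold simultaneously for all its members of positive efficiency. The argument applies to every admissible sequence $\beta^*$, which gives uniformity. ∎

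*Proof of Proposition 4.5.* The first claim is Lemma B.2 with $\lambda=(1+\delta/2)\varsigma\sqrt{2\log p}$. For the second, let $i$ minimize $\xi$ over $S$, let $j$ maximize it over $S^c$, and put $h=a(\mathbf 1_i-\mathbf 1_j)$. Replacing $i$ by $j$ changes the squared loss by

$$\gamma_w\big(2\langle\xi,h\rangle+h^\top Gh\big)=2a\gamma_w\big(a-a_w+o_p(a_w)\big),$$

which is negative with probability tending to one. ∎

## C TECHNICAL LEMMAS

Let $\mu_t$ and $m_t$ be given by Lemma D.1 for the law of $t+\theta$, $\theta\sim H$. Let $\mathcal B_t=\{x>0:\operatorname{Im}m_t(x)>0\}$, and define

$$v_t(0)=\sigma^2+\int\frac{t}{t+\theta}\,dF,\qquad v_t(x)=v_t(0)+\int\frac{\theta}{t+\theta}\,\frac{dF}{|1+(t+\theta)m_t(x)|^2}\quad(x\in\mathcal B_t).$$

**Lemma C.1.** *In probability, $\mu_{n,t}\to\mu_t$ weakly and $\nu_{n,t}\to\nu_t$ vaguely. Here $\nu_t$ is a finite deterministic measure that equals $v_t\,d\mu_t$ on $\mathcal B_t\cup\{0\}$. The projection $P_0$ onto $\ker W_t$ satisfies $\|P_0r\|^2/n\to_p v_t(0)(1-c)_+$.*

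*Proof.* Condition on $(\Psi,\phi)$ and diagonalize the covariance of the rows of $X_t$. Gaussian regression gives

$$W_t=\frac1n\sum_{j=1}^p\tau_jg_jg_j^\top,\qquad r=\sum_{j=0}^pa_jg_j,$$

where $g_0,\dots,g_p$ are i.i.d. $N(0,I_n)$ and the $\tau_j-t$ are the eigenvalues of $\Psi_0\Psi_0^\top$. The coefficients satisfy

$$a_0^2=\sigma^2+\int\frac t{t+\theta}\,dF_n,\qquad\sum_{j\ge1}a_j^2\delta_{\tau_j-t}=\frac\theta{t+\theta}\,dF_n.$$

Lemma D.1 gives the convergence of $\mu_{n,t}$. The last claim follows from $P_0r=a_0P_0g_0$.

Set $\tau_0=0$ and fix $z\in\mathbb C^+$. Let $R=(W_t-z)^{-1}$, and let $R_j$ be the same resolvent with the $j$th summand removed. By the Sherman–Morrison formula,

$$A_{jk}:=\frac{g_j^\top Rg_k}n=\frac{g_j^\top R_jg_k/n}{1+\tau_jQ_j},\qquad Q_j=\frac{g_j^\top R_jg_j}n.$$

The vector $g_j$ is independent of $R_j$, and both $\|R_j\|$ and $|\operatorname{tr}(R-R_j)|$ are at most $1/\operatorname{Im}z$. So $Q_j\to_pm_t(z)$, and the numerator tends to zero for $k\ne j$, at rates uniform in the indices. For every real $\tau$ and $Q\in\mathbb C^+$, we have $|1+\tau Q|\ge\operatorname{Im}Q/|Q|$. Together with $|A_{jk}|\le\|g_j\|\|g_k\|/(n\operatorname{Im}z)$, this gives

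$$\max_{j,k}\mathbb E\Big|A_{jk}-\frac{\mathbb 1\{j=k\}\,m_t(z)}{1+\tau_jm_t(z)}\Big|^2\to0.$$

Changing the sign of any $g_j$ leaves $R$ unchanged, so the $A_{jk}$ with $j<k$ are orthogonal in $L^2$. Since $\sum_ja_j^2=\sigma^2+\|\phi\|^2=O_p(1)$, the off-diagonal terms of $\sum a_ja_kA_{jk}$ are negligible, and

$$\frac1nr^\top Rr\to_p v_t(0)m_t(z)+\int\frac\theta{t+\theta}\,\frac{m_t(z)}{1+(t+\theta)m_t(z)}\,dF(\theta). \tag{12}$$

Vague convergence of $F_n$ suffices here because the integrands vanish at infinity. The total masses of $\nu_{n,t}$ are bounded in $L^2$. Hence $\nu_{n,t}$ converges vaguely to the finite measure $\nu_t$ whose Stieltjes transform is (12).

This transform extends continuously to $\mathcal B_t$, where its imaginary part is $v_t\operatorname{Im}m_t$. Stieltjes inversion gives $d\nu_t=v_t\,d\mu_t$ on $\mathcal B_t$. For purely imaginary $z$ we have $\operatorname{Re}m_t(z)\ge0$, so the integral in (12) stays bounded as $z\to0$. Thus $\nu_t(\{0\})=v_t(0)\mu_t(\{0\})$. ∎

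**Lemma C.2.** *$\Lambda(t)\to\Lambda(1)$ as $t\uparrow1$.*

*Proof.* On $\mathbb C^+$, the analytic functions

$$z_t(m)=-\frac1m+c\int\frac{t+\theta}{1+(t+\theta)m}\,dH(\theta)$$

converge locally uniformly to the nonconstant function $z_1$. Fix $x\in\mathcal B_1$, so that $z_1(m_1(x))=x$, and fix a small closed disc in $\mathbb C^+$ around $m_1(x)$. By Rouché's theorem, $z_t(m)=z$ has a root in this disc for all $(t,z)$ near $(1,x)$. For $z\in\mathbb C^+$ that root is $m_t(z)$, by uniqueness. Letting $z\to x$ and shrinking the disc shows that $m_t(x)\to m_1(x)$.

It follows that $v_t(x)\to v_1(x)$ on $\mathcal B_1$, and that the densities of $\mu_t$ converge there. Their total mass on $(0,\infty)$ is always $\min(1,c)$, so they converge in $L^1$ by Scheffé's argument. The claim follows because $1/v_t\le\sigma^{-2}$ and $v_t(0)$ is continuous in $t$. ∎

The next lemma is a second-order Stein bound; see Bellec & Zhang (2021) for identities of this kind.

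**Lemma C.3.** *Let $B$ be a symmetric matrix determined by $X_t$, with $\|B\|\le C$. Then $T=\langle\rho_t,Br\rangle-\operatorname{tr}B$ satisfies $\mathbb ET=0$ and $\mathbb ET^2=O(n)$.*

*Proof.* Condition on $X_t$. Integration by parts gives $\mathbb E[Tf(r)]=\mathbb E\langle Br,\nabla f(r)\rangle$. We use it for $f=1$ and $f=T$, where the fourth moments of $r$ and $e$ ensure integrability. The first choice gives $\mathbb ET=0$. The second gives

$$\mathbb ET^2=\mathbb E\big[(Br)^\top\nabla\rho_t\,(Br)\big]+\mathbb E\langle\rho_t,B^2r\rangle\le\sigma^{-2}\mathbb E\|Br\|^2+\mathbb E\operatorname{tr}B^2,$$

because $\nabla\rho_t=\sigma^{-2}\big(I_n-\operatorname{Cov}(e\mid X_t,r)\big)\preceq\sigma^{-2}I_n$. ∎

## D SUPPORTING RESULTS FROM THE LITERATURE

**Lemma D.1** (Silverstein & Bai, 1995; Silverstein & Choi, 1995)**.** *Let $g_j$ be i.i.d. $N(0,I_n)$ and $p/n\to c$. Let $\tau_1,\dots,\tau_p\ge1/2$ be deterministic, with empirical law converging weakly to a probability measure $\widetilde H$. The eigenvalue distribution of $n^{-1}\sum_j\tau_jg_jg_j^\top$ converges weakly, almost surely, to a probability measure. For $z\in\mathbb C^+$, its Stieltjes transform is the unique $m\in\mathbb C^+$ with*
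$$z=-\frac1m+c\int\frac{\tau}{1+\tau m}\,d\widetilde H(\tau).$$
*The transform extends continuously to $\mathbb C^+\cup(0,\infty)$. The measure has mass $(1-c)_+$ at zero and density $\operatorname{Im}m(x)/\pi$ on $(0,\infty)$.*

**Lemma D.2** (de Bruijn's identity; Stam, 1959)**.** *Let $V$ be a random vector with finite second moment, and let $z$ be an independent standard Gaussian vector. Let $f_t$ be the density of $V_t=V+\sqrt t\,z$. For $0<t_0<t_1$,*

$$\mathrm{Ent}(V_{t_1})-\mathrm{Ent}(V_{t_0})=\frac12\int_{t_0}^{t_1}\mathbb E\|\nabla\log f_t(V_t)\|^2\,dt.$$

**Lemma D.3** (Concentration on the sphere; Vershynin, 2018, Theorem 5.1.4)**.** *If $u$ is uniform on the unit sphere of $\mathbb R^p$ and $f$ is $L$-Lipschitz, then $\mathbb P(|f(u)-\mathbb Ef(u)|>t)\le2\exp(-pt^2/(CL^2))$ for an absolute constant $C$.*
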